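# Who Pays for Exploration Under Social Influence? The Worst-Off User's Regret Is $T^{4/7}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** When user interests evolve under a known social network, a recommender can keep the aggregate regret at order $\sqrt T$, times a polynomial in the number of users. We ask what it can guarantee to *each* user, whatever the size of the network. In the model of Maniu, Ioannidis, and Cautis, with $d$ features and inherent probability $\alpha\ge 1/T$, the answer is $\tilde\Theta(d\sqrt T+d^{6/7}\alpha^{-4/7})$. In the hardest case, $\alpha=1/T$, this is $\tilde\Theta(d^{6/7}T^{4/7})$. We also determine the price of protecting one user at the expense of the others. Treating users separately raises the exponent to $2/3$, while on undirected networks it falls to $1/2$. Our algorithm rests on an inequality for lazy Markov chains that does not depend on the number of states.

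## 1 Introduction

A recommender learns by showing users items that they may not like. In a social network, one user's ratings also reveal where the interests of her followers are heading. It can therefore be useful to show her an item that is *known* to be wrong for her, because someone else will benefit later.

Maniu, Ioannidis, and Cautis [1] introduced a linear bandit model in which interests drift under social influence. They bound the regret summed over $n$ users by $\tilde O(n^2d\sqrt T)$, so the dependence on the horizon is the same as without influence. They also argue that influence couples the recommendations made to different users. Their bound does not say how regret is divided, and it gives an individual no guarantee once $n\ge T^{1/4}$.

We study the regret of the *worst-off user*. Without influence, everyone can have regret $\tilde O(d\sqrt T)$, however many users there are. With influence, two difficulties arise. A user's interests can change direction many times, as the tastes of more distant users reach her. Moreover, these changes can be foreseen only by experimenting on other users, who are owed the same guarantee.

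We determine the resulting regret up to logarithmic factors. For the hardest case, $\alpha=1/T$, our contributions are as follows.

- We give an algorithm under which every user of every network has regret $\tilde O(d^{6/7}T^{4/7})$, and we prove a matching lower bound.
- We find the trade-off between users. If the others tolerate regret $R$, where $d^{6/7}T^{4/7}\lesssim R\le T$, the best guarantee for a protected user is $\tilde\Theta(d\,T^{2/3}R^{-1/6})$.
- We quantify the coupling described in [1]. If each user is served from her own ratings alone, the optimal guarantee is $\tilde\Theta(d^{2/3}T^{2/3})$, even when the network is known.
- We show that these effects require asymmetric influence. On undirected networks, separate recommenders achieve $O(d\sqrt T\log(nT))$ for everyone.

Sec. 2 reviews related work and Sec. 3 states the problem. The algorithm is in Sec. 4, the lower bound in Sec. 5, and separate recommenders in Sec. 6. We conclude in Sec. 7.

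## 2 Related Work

The interest dynamics of [1] follow Lu et al. [2] and have the Friedkin–Johnsen form [3]. Earlier social bandit models [4, 5] use a graph to relate the *static* preferences of different users, and measure total regret.

The distribution of exploration costs has been studied for static preferences. Raghavan et al. [6] exhibit externalities between groups, and Jung et al. [7] show that one agent can free-ride on the exploration of others. Baek and Farias [8] divide exploration by Nash bargaining. Xu et al. [9] describe attainable regret vectors in matching markets. The results of [7–9] concern a fixed instance as $T\to\infty$. Individual regret is also a standard criterion for cooperating agents who face the same bandit [10]. Our question is in the spirit of these works, but its answer is governed by how interests travel through the network.

Each profile in our model has total variation at most one. Methods for non-stationary bandits [11, 12] therefore give individual regret $\tilde O(T^{2/3})$ for fixed $d$. To our knowledge, this is the best previous guarantee that is independent of $n$.

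We borrow several tools. Our local learner is EXP4 [13] with the linear estimator and design-based exploration of [14]. Its efficient replacement combines the log-determinant rule of Foster et al. [15] with online ridge regression [16]. Lemma 3 switches two paths at their first meeting, an idea of Karlin and McGregor [17]. The lower bound uses the standard Assouad hypercube argument [18, Ch. 24]. Theorem 5 uses the approximate low dimensionality of mixtures of real exponentials, which also underlies spectral filtering [19].

## 3 Problem Formulation

### 3.1 Recommendations and interests

There are $n$ users and a compact catalog $\mathcal B$ in the Euclidean unit ball of $\mathbb R^d$. Without loss of generality, $\mathcal B$ spans $\mathbb R^d$. In each round $t=1,\dots,T$, where $T\ge2$, every user $i$ receives an item $v_i(t)\in\mathcal B$ and returns the rating
$$r_i(t)=\langle u_i(t),v_i(t)\rangle+\text{independent }\mathcal N(0,1)\text{ noise}.$$

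The profiles $u_i(t)$ are the rows of a matrix $U(t)$. Let $P$ be an ergodic stochastic matrix, let $\alpha\in(0,1]$, and put $Q=(1-\alpha)P$. As in [1, Lemma 1],
$$U(t)=\alpha U^0+QU(t-1)=A(t)U^0,\qquad A(t)=\alpha\sum_{s=0}^tQ^s, \tag{1}$$
with $U(-1)=0$. The rows of $U^0$ are the unknown inherent profiles, which we normalize to have norm at most one.

The matrix $A(t)$ is nonnegative, with row sums $g(t)=1-(1-\alpha)^{t+1}$. From (1),
$$\|u_i(t)\|\le\min\{1,\alpha(t+1)\},\quad \|u_i(t)-u_i(t')\|\le\alpha|t-t'|,\quad \|u_i(t)-u_i(\infty)\|\le e^{-\alpha t}. \tag{2}$$
The relevant time scale is thus
$$\tau=\min\{T,\lfloor1/\alpha\rfloor\}.$$
After round $T_1=\min\{T,\lceil\alpha^{-1}\ln T\rceil\}=O(\tau\log T)$, profiles in any remaining rounds are within $1/T$ of their limits.

### 3.2 Individual regret

A policy knows $P,\alpha,\mathcal B,T$ and sees all past ratings. The regret of user $i$ is
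$$R_i=\mathbb E\sum_{t=1}^T\Big(\max_{v\in\mathcal B}\langle u_i(t),v\rangle-\langle u_i(t),v_i(t)\rangle\Big).$$
The expected aggregate regret of [1] is $\sum_iR_i$. We study
$$R^*(d,\alpha,T)=\sup_{n,P,\mathcal B}\ \inf_{\text{policy}}\ \sup_{U^0}\ \max_iR_i .$$
A policy is *separate* if each user's item depends only on her own history, the known parameters, and private randomness. Restricting the infimum to such policies defines $R^*_{\rm sep}$.

Constants in $O(\cdot)$ are absolute, and tildes hide only powers of $\log T$. We write $\|x\|_{\mathcal B}=\max_{v\in\mathcal B}|\langle x,v\rangle|$ and $\|x\|_H^2=x^\top Hx$.

### 3.3 Relationship to linear bandits

By the Kiefer–Wolfowitz theorem [18, Thm. 21.1], there is a finitely supported distribution $\nu_0$ on $\mathcal B$ such that $\Lambda=\mathbb E_{\nu_0}vv^\top$ satisfies $\|v\|_{\Lambda^{-1}}^2\le d$ for all $v\in\mathcal B$. In particular, $\|x\|_{\mathcal B}^2\le d\|x\|_\Lambda^2$.

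We will divide time into blocks. Within a block, a user's problem becomes an approximately linear bandit of small dimension.

**Lemma 1 (local learner).** *Suppose that, on a given set of $\ell\le T$ rounds, a profile of norm at most one has the form*
$$u(t)=o(t)+\sum_{a=1}^f b_a(t)\theta_a+e(t). \tag{3}$$
*All terms are fixed beforehand. The offsets $o(t)$ and the scalar features $b_a(t)\in[-2,2]$ are known, and $\|\theta_a\|\le K$ for a known $K\ge1$. Then a learner using only this user's ratings has expected regret at most*
$$7d\sqrt{\ell f\ln(3fKT)}+4+2\sum_t\|e(t)\|_{\mathcal B}.$$

*Proof.* Take a $1/(fT)$-net of the ball of radius $K$, of size at most $(3fKT)^d$. Each $f$-tuple of net points defines an expert, which recommends the best item for (3) with $e=0$. There are $N\le(3fKT)^{fd}$ experts. One of them has regret at most $4+2\sum_t\|e(t)\|_{\mathcal B}$. It suffices to compete with it to within $7\sqrt{d\ell\ln N}$.

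Put $\eta=\sqrt{\ln N/(10d\ell)}$. If $\eta>1/(4d)$, the trivial bound $2\ell$ suffices. Otherwise, in each round, sample from $\nu_0$ with probability $2\eta d$, and with the remaining probability follow an expert drawn from the weights $w$, initially uniform.

Let $H$ be the second-moment matrix of the resulting item $v$, and let $r$ be its rating. If expert $m$ proposed $v_m$, put $z_m=v_m^\top H^{-1}v$. Multiply $w_m$ by $e^{\eta z_mr}$ and renormalize. Conditionally on the past,
$$\mathbb E[z_mr]=\langle u(t),v_m\rangle,\qquad|\eta z_m|\le\tfrac12,\qquad\sum_mw_m\mathbb Ez_m^2\le2d.$$
The Gaussian moment generating function, together with $e^x\le1+x+x^2$ for $|x|\le1$, gives
$$\mathbb Ee^{\eta z_mr}\le1+\eta\langle u(t),v_m\rangle+3\eta^2\mathbb Ez_m^2.$$
By Jensen's inequality, the expected logarithm of the normalizer is at most $\eta\sum_mw_m\langle u(t),v_m\rangle+6\eta^2d$. The sum of these logarithms is at least $-\ln N+\eta\sum_t z_mr$ for every $m$. Sampling from $\nu_0$ costs at most $4\eta d\ell$. The regret against any expert is thus at most $\ln N/\eta+10\eta d\ell\le7\sqrt{d\ell\ln N}$. ∎

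## 4 Probe-and-Track Algorithm

In the early rounds, profiles are small by (2), so wrong items are cheap. Our algorithm uses these rounds to estimate every user's early profile. It propagates the estimates through the network to forecast the *fast* part of each user's later drift. Each user then learns the *slow* part from her own ratings.

### 4.1 Forecasting the drift

Fix a user $i$. Let $M=(I+Q)/2$, and let $p_t$ be row $i$ of $M^{2t}$.

**Lemma 2.** *For $t\ge1$ and $s\ge0$,*
$$\Big\|u_i(t)-u_i(t+s)+\sum_jp_t(j)u_j(s)\Big\|\le3\alpha\sqrt t .$$

*Proof.* By (1), $U(N+s)=U(N-1)+Q^NU(s)$ for every $N\ge0$. Average over $N\sim\mathrm{Bin}(2t,1/2)$, for which $\mathbb EQ^N=M^{2t}$ and $\mathbb E|N-t|\le\sqrt{t/2}$. Then apply (2). ∎

Averaging over $s$ turns $u_i(t+s)$ into a smooth function of $t$. The fast part is therefore a combination of early profiles with the known weights $p_t$. Estimation errors enter through the same weights, and only their *variation within a block* matters, since the local learner absorbs constants. The next lemma bounds this variation on every network.

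**Lemma 3 (collision inequality).** *Let $M$ be a nonnegative matrix with row sums less than one and diagonal entries at least $1/2$. Let $\mu_t=\mu_0M^t$, where $\mu_0$ is a probability vector. For every integer $x\ge1$,*
$$\sum_{t\ge0}\|\mu_{t+2x}-\mu_t\|_2^2\le6x .$$
*In particular, $\sum_{t\ge0}\|p_{t+x}-p_t\|_2^2\le6x$.*

*Proof.* Let $c(y)=\sum_{t\ge0}\langle\mu_t,\mu_{t+y}\rangle$, which is finite. The sum in the statement is at most $2c(0)-2c(2x)$. By telescoping, it suffices to prove $c(y-1)-c(y+1)\le3$ for $y\ge1$.

Let $X,Y$ be independent killed Markov chains with transition matrix $M$, with $X_t\sim\mu_t$ and $Y_t\sim\mu_{t+y}$. An equality of positions will mean that both chains are alive and in the same state. Then
$$\sum_t\Pr(X_{t+1}=Y_t)\ge c(y-1)-1,\qquad\sum_t\Pr(X_t=Y_{t+1})=c(y+1).$$
Let $\sigma=\inf\{t:X_t=Y_t\}$. From time $\sigma$ onward the two chains are exchangeable, so
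$$\Pr(X_{t+1}=Y_t,\ \sigma\le t)=\Pr(X_t=Y_{t+1},\ \sigma\le t).$$
On the event $\{X_{t+1}=Y_t,\ \sigma>t\}$, the chain $Y$ stays in place with conditional probability at least $1/2$, and this forces $\sigma=t+1$. Hence
$$\sum_t\Pr(X_{t+1}=Y_t,\ \sigma>t)\le2\sum_t\Pr(\sigma=t+1)\le2.$$
Together these give $c(y-1)-1\le c(y+1)+2$. ∎

### 4.2 Algorithm overview

The algorithm takes an integer $k\in[1,\tau]$ and an arbitrary *protected user* $\star$, who is never probed. Let $q=\lceil\log_2T\rceil$, and let $h$ be the largest power of two not exceeding $\tau/k$. Let $\rho_\ell$ be the law of a sum of $q$ independent uniform variables on $\{1,\dots,\ell\}$.

**Algorithm 1: Probe-and-Track**

1. **Probes.** In each round $s\le qh$, each user $j\ne\star$ is independently *probed* with probability $1/k$. She then receives $v\sim\nu_0$, and we set $y_j(s)=k\Lambda^{-1}v\,r_j(s)$. If she is not probed, $y_j(s)=0$.

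2. **Blocks.** In the first $q$ rounds, unprobed users receive arbitrary items. Next come $q$ blocks of each length $1,2,4,\dots,h/2$, followed by $\lceil T_1/h\rceil$ blocks of length $h$. These are the *tracking blocks*. Any remaining rounds form a *final block*. Play stops at round $T$.

3. **Forecast.** At the start of a tracking block $I=\{t_0,\dots,t_0+\ell-1\}$, compute $\bar y_j=\sum_s\rho_\ell(s)y_j(s)$. For each user $i$, with her weights $p_t$, set
$$\bar p=\frac1\ell\sum_{t\in I}p_t,\qquad o(t)=-\sum_{j\ne\star}\big(p_t(j)-\bar p(j)\big)\bar y_j.$$

4. **Track.** On the unprobed rounds of user $i$ in $I$, run a fresh local learner with $K=1$, offset $o(t)$, and the $q+2$ features
$$\binom{t-t_0}{a}\Big(\frac2\ell\Big)^a\ \ (0\le a<q),\qquad1,\qquad p_t(\star).$$
In the final block, use offset zero and the single feature $1$.

A tracking block of length $\ell$ starts after round $q\ell$, so step 3 uses only past ratings. The features lie in $[0,2]$, because $2^a/a!\le2$.

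### 4.3 Regret

**Theorem 1.** *For every network, catalog, and $U^0$, Algorithm 1 satisfies*
$$R_\star=O(S),\qquad \max_iR_i=O\Big(S+\frac{\tau\log^2T}{k^3}\Big),$$
*where $S=d\sqrt{T\log T}+d\sqrt{k\tau}\,\log^{5/2}T$. With $k=\lceil(\tau/d^2)^{1/7}\rceil$, every user has regret $\tilde O(d\sqrt T+d^{6/7}\tau^{4/7})$.*

The proof is in Appendix A. Restarting the local learner about $k$ times costs $d\sqrt{k\tau}$. Probes occur at rate $1/k$, for about $\tau/k$ rounds, while profiles have norm about $1/k$, so they cost $\tau/k^3$. Balancing the two costs gives the exponent $4/7$.

### 4.4 An efficient solver

The work of Algorithm 1 is polynomial in $n$, but the net in Lemma 1 is large. It can be avoided at the cost of a factor $\sqrt d$.

**Theorem 2.** *For a finite catalog, the two displayed bounds of Theorem 1 can be achieved with $S=\tilde O(d\sqrt T+d^{3/2}\sqrt{k\tau})$, using $\mathrm{poly}(n,d,T,|\mathcal B|)$ arithmetic operations and $O(nT)$ concave maximizations over the distributions on $\mathcal B$.*

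The proof is in Appendix B.

## 5 Lower Bound

### 5.1 Construction overview

The hard network is a line of $\Theta(k^2)$ *relays*, which carries $k$ weak pulses of interest in niche items toward the user $\star$. Every relay clearly prefers a mainstream item, so measuring a pulse in transit costs her regret. The user $\star$ also listens to a *contrarian*, who cancels the mainstream preference. The pulses alone then determine the best item for $\star$.

### 5.2 Regret

**Theorem 3.** *There is an absolute $c>0$ with the following property. Let $d\ge2$ and $\alpha T\ge1$, and let $k\ge1$ be an integer with $100d^2k^3\le\tau$. There are an ergodic network on $256k^2+3$ users, a finite catalog, and a user $\star$ such that every policy, for some $U^0$, has*
$$R_\star\ge c\,d\sqrt{k\tau}\qquad\text{or}\qquad\max_{j\ne\star}R_j\ge c\,\tau/k^3 .$$
*For a separate policy, the first alternative holds for some $U^0$. Moreover, $R^*\ge c\,d\sqrt T$ whenever $d\ge2$ and $T\ge\max\{d^2,1/\alpha\}$.*

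The proof is in Appendix C. For $\alpha=1/T$, eliminating $k$ from Theorems 1 and 3 gives the trade-off stated in the introduction. In particular, for each fixed $C$ and large $T$, there is a network of bounded size on which guaranteeing $R_\star\le Cd\sqrt T$ forces *linear* regret on someone else.

**Theorem 4.** *For $d\ge2$ and $T\ge\max\{d^2,1/\alpha\}$,*
$$R^*(d,\alpha,T)=\tilde\Theta\big(d\sqrt T+d^{6/7}\alpha^{-4/7}\big).$$

*Proof.* Here $\tau=\lfloor1/\alpha\rfloor$, and Theorem 1 gives the upper bound. If $(\tau/d^2)^{4/7}\ge100$, apply Theorem 3 with $k=\lfloor(\tau/d^2)^{1/7}\rfloor$. Both alternatives give $\Omega(d^{6/7}\tau^{4/7})$. Otherwise, $d^{6/7}\tau^{4/7}=O(d^2)=O(d\sqrt T)$. In both cases we also have $R^*\ge cd\sqrt T$. ∎

## 6 Separate Recommenders

### 6.1 Arbitrary networks

**Corollary 1.** *Under the assumptions of Theorem 4, $R^*_{\rm sep}=\tilde\Theta(d\sqrt T+d^{2/3}\alpha^{-2/3})$.*

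*Proof.* For the upper bound, divide the first $T_1$ rounds into blocks of length $\ell=\lceil(d\tau)^{2/3}\rceil$, the last possibly shorter, and add a final block. Apply Lemma 1 with zero offset and one constant feature. By (2), the error is at most $\alpha\ell$ before the final block and $1/T$ within it. The regret is $\tilde O(d\tau/\sqrt\ell+\ell+d\sqrt T)$.

For the lower bound, use Theorem 3 with $k=\lfloor(\tau/(100d^2))^{1/3}\rfloor$, together with $R^*_{\rm sep}\ge R^*\ge cd\sqrt T$. The latter alone suffices if $\tau<100d^2$. ∎

### 6.2 Reciprocal influence

Suppose that $P$ is reversible, that is, $\pi_iP_{ij}=\pi_jP_{ji}$ for its stationary distribution $\pi$. This includes connected undirected graphs with $P_{ij}=1/\deg(i)$ on edges, as in the synthetic experiments of [1]. For these graphs, $\min_i\pi_i\ge n^{-2}$.

**Theorem 5.** *If $P$ is reversible and $\min_i\pi_i\ge\pi_0$, a separate policy that knows only $\mathcal B,T,\pi_0$ achieves $\max_iR_i=O(d\sqrt T\log(T/\pi_0))$.*

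*Proof.* Put $Z=U(\infty)$, with rows $z_j$, and $s=t+1$. Then $U(t)=Z-Q^sZ$. Let $\chi_m$ be an eigenbasis of $Q$ that is orthonormal in $L^2(\pi)$, with eigenvalues $\lambda_m\in(-1,1)$. We obtain
$$u_i(t)=z_i-\sum_m\lambda_m^sc_m,\qquad c_m=\chi_m(i)\sum_j\pi_j\chi_m(j)z_j.$$
Since $\sum_m\chi_m(i)^2=1/\pi_i$, Cauchy–Schwarz and Parseval give $\sum_m\|c_m\|\le\pi_0^{-1/2}$.

On a dyadic block $s\in[\ell,2\ell)$, put $x=1-s/(2\ell)\in(0,1/2]$. If $|\lambda_m|=e^{-\beta}$, then
$$|\lambda_m|^s=\sum_{a\ge0}e^{-2\beta\ell}\frac{(2\beta\ell)^a}{a!}x^a .$$
The coefficients are nonnegative and sum to one. Dropping the terms with $a\ge q'=\lceil\log_2(T/\pi_0)\rceil$ therefore costs at most $2^{-q'}$. Thus (3) holds with zero offset, features $x^a$ and $(-1)^sx^a$ for $a<q'$, radius $K=1+\pi_0^{-1/2}$, and error at most $1/T$. Sum Lemma 1 over the dyadic blocks. ∎

## 7 Conclusions

For fixed $\alpha$, influence adds a one-time cost of order $d^{6/7}\alpha^{-4/7}$, up to logarithms, to the best guarantee for an individual. When influence unfolds over the whole horizon, the exponent of individual regret is $1/2$ on undirected networks, $4/7$ on arbitrary networks, and $2/3$ if ratings are not shared. Our results use the initial condition of [1], under which early probes are cheap. Other initial conditions, and the removal of the factor $\sqrt d$ in Theorem 2, are left open.

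## Appendix A: Proof of Theorem 1

The tracking blocks end at $T_2=qh+h\lceil T_1/h\rceil=O(\tau\log T)$, and there are $J=O(k\log^2T)$ of them. Since $\alpha\tau\le1$, we have $\alpha T_2=O(\log T)$. Fix a user $i$.

**Representation on a block.** Consider $I=\{t_0,\dots,t_0+\ell-1\}$, and put
$$F(t)=\sum_s\rho_\ell(s)u_i(t+s),\qquad\bar u_j=\sum_s\rho_\ell(s)u_j(s).$$
Here (1) defines profiles beyond round $T$ as well. By Lemma 2, $u_i(t)$ is within $3\alpha\sqrt t$ of $F(t)-\sum_jp_t(j)\bar u_j$.

Let $\Delta$ denote the forward difference. For any sequence $G$,
$$\Delta\Big(\frac1\ell\sum_{s=1}^\ell G(t+s)\Big)=\frac{G(t+\ell+1)-G(t+1)}\ell .$$
Since $F$ results from $q$ such averages, $\|\Delta^aF\|\le(2/\ell)^a$ for $a\le q$. Newton's formula gives, for $0\le x<\ell$,
$$\Big\|F(t_0+x)-\sum_{a<q}\binom xa\Delta^aF(t_0)\Big\|\le\binom xq\Big(\frac2\ell\Big)^q\le\frac{2^q}{q!}\le\frac{e^4}T .$$

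Consequently, (3) holds with the offset and features of Algorithm 1 and the coefficients
$$(\ell/2)^a\Delta^aF(t_0)\ \ (a<q),\qquad-\sum_{j\ne\star}\bar p(j)\bar u_j,\qquad-\bar u_\star .$$
All have norm at most one. The error $e(t)$ is a deterministic vector of norm at most $3\alpha\sqrt t+e^4/T$, plus
$$\zeta(t)=\sum_{j\ne\star}\big(p_t(j)-\bar p(j)\big)(\bar y_j-\bar u_j).$$

**Forecast error.** The vector $y_j(s)$ depends only on the probe coin, probe item, and noise at $(j,s)$. These vectors are therefore independent. They satisfy $\mathbb Ey_j(s)=u_j(s)$ and $\mathbb E\|y_j(s)\|_\Lambda^2\le2kd$. Since $\sum_s\rho_\ell(s)^2\le\max_s\rho_\ell(s)\le1/\ell$,
$$\mathbb E\|\zeta(t)\|_{\mathcal B}^2\le d\,\mathbb E\|\zeta(t)\|_\Lambda^2\le\frac{2kd^2}\ell\|p_t-\bar p\|_2^2 .$$
Summing over *all* tracking blocks of length $\ell$, Lemma 3 gives
$$\sum_I\sum_{t\in I}\|p_t-\bar p\|_2^2=\frac1\ell\sum_I\sum_{\substack{t,t'\in I\\ t<t'}}\|p_{t'}-p_t\|_2^2\le\frac1\ell\sum_{x=1}^{\ell-1}6x\le3\ell .$$
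There are $O(\log T)$ distinct lengths. Summing over all tracking rounds that are played,
$$\sum_t\mathbb E\|e(t)\|_{\mathcal B}^2=O(kd^2\log T+\alpha^2T_2^2+1)=O(kd^2\log^2T). \tag{4}$$

**Regret.** Apply Lemma 1 to each block, conditionally on the preceding history and on the probe coins within the block. This conditioning fixes the offsets, the errors, and the set of unprobed rounds, and does not affect the noise in those rounds. By Cauchy–Schwarz and (4), the unprobed rounds of the tracking blocks cost
$$O\Big(d\log T\sqrt{JT_2}+\sqrt{T_2\,kd^2\log^2T}\Big)=O\big(d\sqrt{k\tau}\log^{5/2}T\big).$$
The first $q$ rounds cost at most $2q$. The final block has error at most $1/T$, so it costs $O(d\sqrt{T\log T})$. Finally, by (2), the probes cost a user $i\ne\star$ at most
$$\frac1k\sum_{s\le qh}2\alpha(s+1)=O(q^2\tau/k^3).\qquad∎$$

## Appendix B: Proof of Theorem 2

Only the local learner changes. In each block, run ridge regression of $r-\langle o(t),v\rangle$ on $x=b(t)\otimes v\in\mathbb R^{fd}$, with regularizer $4f\ge\|x\|^2$. Let $\hat u(t)=o(t)+\sum_ab_a(t)\hat\theta_a$ be the current estimate.

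For a distribution $\nu$ on $\mathcal B$, let $\bar v$ be its mean and $H$ its second-moment matrix. For a parameter $\gamma>0$, draw the item from a maximizer of the concave function
$$\nu\mapsto\gamma\langle\hat u(t),\bar v\rangle+\ln\det H.$$
First-order optimality gives $\gamma\langle\hat u(t),v-\bar v\rangle\le d-\|v\|_{H^{-1}}^2$ for all $v\in\mathcal B$. The same program with $\gamma=0$ thus supplies $\nu_0$.

With $z=u(t)-\hat u(t)$, every $v\in\mathcal B$ satisfies
$$\langle u(t),v-\bar v\rangle\le\frac{d-\|v\|^2_{H^{-1}}}\gamma+\|z\|_H\big(\|v\|_{H^{-1}}+1\big)\le\frac{d+1}\gamma+\frac\gamma2\|z\|_H^2. \tag{5}$$

It remains to bound the prediction errors. Let $V$ be the regularized Gram matrix, and let $\Phi=\|\hat\theta-\theta\|_V^2$. Initially $\Phi\le4f^2$. For the item $v$ that is played, put
$$\delta=\langle\hat\theta-\theta,x\rangle,\qquad \beta=\langle e(t),v\rangle,\qquad s=\|x\|_{V^{-1}}^2\le1,$$
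and let $\omega$ be the noise. By the Sherman–Morrison formula, $\Phi$ changes by
$$(\beta+\omega)^2-\frac{(\beta+\omega-\delta)^2}{1+s}.$$
The expectation over $\omega$ is at most $\beta^2+s-(\beta-\delta)^2/2$. Moreover, $\beta-\delta=\langle z,v\rangle$. Each update multiplies $\det V$ by $1+s$, so $\sum s\le2\sum\ln(1+s)\le2fd\ln(1+T)$. Hence, on a block,
$$\mathbb E\sum_t\|z\|_H^2\le8f^2+4fd\ln(1+T)+2\,\mathbb E\sum_t\|e(t)\|_{\mathcal B}^2 .$$
By (4), this totals $\tilde O(kd^2)$ over the tracking blocks. It is $\tilde O(d)$ on the final block. Sum (5), with $\gamma=\sqrt{\tau/(kd)}$ on tracking blocks and $\gamma=\sqrt T$ on the final block. The cost of probes is unchanged. ∎

## Appendix C: Proof of Theorem 3

**Network and catalog.** Put $D=d-1$, $L=128k$, $m=2kL=256k^2$, and $\lambda=m/\tau\le1$. The users are the relays $0,\dots,m$, the contrarian $\diamond$, and $\star$. Set
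$$P_{j,j+1}=\lambda,\quad P_{jj}=1-\lambda\ \ (j<m),\qquad P_{mm}=P_{\diamond\diamond}=1,\qquad P_{\star0}=P_{\star\diamond}=\tfrac12 .$$
We make $P$ ergodic at the end. The catalog consists of the *mainstream* items $(0,\dots,0,\pm1)$ and the *niche* items $(\sigma/\sqrt D,0)$ for $\sigma\in\{\pm1\}^D$.

**Profiles.** For $b=1,\dots,k$, define a tent on the relays by
$$\phi_b(j)=\big(1-|j-(2b-1)L|/L\big)_+,$$
and let it vanish at $\star$ and $\diamond$. The tents have disjoint supports and vanish at $0$ and $m$. Put
$$\psi_b=\alpha^{-1}(Q-I)\phi_b,\qquad w_b(t,\cdot)=A(t)\psi_b=Q^{t+1}\phi_b-\phi_b .$$
Since $\alpha\tau\ge1/2$, we have $\sum_b|\psi_b(j)|\le1+\lambda/(\alpha L)\le5k$. Therefore $\sum_b|w_b(t,j)|\le\min\{2,5kg(t)\}$, and
$$\sum_bw_b(t,j)^2\le10k\,g(t). \tag{6}$$
Each $w_b$ vanishes at $m$ and $\diamond$. For the user $\star$,
$$w_b(t,\star)=\tfrac12(1-\alpha)^{t+1}\,\mathbb E\phi_b(X_t),\qquad X_t\sim\min\{m,\mathrm{Bin}(t,\lambda)\}, \tag{7}$$
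so $\sum_bw_b(t,\star)^2\le1/4$.

Let $\varepsilon=\frac D2\sqrt{k/\tau}$. The hypothesis on $k$ gives $5k\varepsilon\le1/4$. For signs $\xi\in\{\pm1\}^{D\times k}$, let coordinate $a\le D$ of the inherent profile of user $j$ be
$$\frac\varepsilon{\sqrt D}\sum_b\xi_{ab}\psi_b(j).$$
Let the last coordinate be $1/2$ for relays, $-1/2$ for $\diamond$, and $0$ for $\star$. All inherent profiles have norm at most one.

At time $t$, coordinate $a\le D$ of $u_j(t)$ is $\frac\varepsilon{\sqrt D}\sum_b\xi_{ab}w_b(t,j)$. The last coordinate is $g(t)/2$ for relays and $0$ for $\star$. Every niche item has mean rating at most $g(t)/4$, so giving one to a relay costs her at least $g(t)/4$.

**Information.** Suppose that, for every $\xi$, every relay has regret at most $\tau/(40960k^3)$. Otherwise the second alternative holds.

Let $\mathbb P_\xi$ be the law of the first $\tau$ rounds, and let $\xi^{ab}$ be $\xi$ with entry $(a,b)$ flipped. This flip changes the mean of a niche rating at $(t,j)$ by $\pm2\varepsilon w_b(t,j)/D$, and leaves mainstream ratings unchanged. The chain rule for relative entropy, (6), and (7) give
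$$\sum_{a,b}\mathrm{KL}(\mathbb P_\xi\|\mathbb P_{\xi^{ab}})\le\frac{2\varepsilon^2}D\Big(\frac\tau4+40k\sum_{j=0}^{m-1}R_j\Big)\le\frac{\varepsilon^2\tau}D=\frac{Dk}4 . \tag{8}$$
By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_\xi$ and $\mathbb P_{\xi^{ab}}$, averaged over $\xi,a,b$, is at most $1/2$.

For a separate policy, let $\mathbb P_\xi$ instead be the law of the history of $\star$ alone. Then (8) holds without the relay term, and no assumption on the relays is needed.

**Regret of $\star$.** Define the disjoint windows
$$I_b=\Big\{t\in\mathbb Z:\Big|t-\frac{(2b-1)\tau}{2k}\Big|\le\frac\tau{16k}\Big\}\subseteq[1,\tau-1].$$
Each contains at least $\tau/(16k)$ rounds. For $t\in I_b$,
$$\mathbb E|X_t-(2b-1)L|\le L/8+\sqrt m=L/4 .$$
Thus $\mathbb E\phi_b(X_t)\ge3/4$, and the other tents contribute at most $1/4$ in total. Also $(1-\alpha)^{t+1}\ge1/4$. By (7), coordinate $a$ of $u_\star(t)$ has sign $\xi_{ab}$ and magnitude at least $\varepsilon/(16\sqrt D)$.

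Recommending $v$ to $\star$ in such a round therefore costs at least
$$\frac\varepsilon{16D}\sum_{a\le D}\big(1-\xi_{ab}\sqrt D\,v_a\big).$$
Let $Y_{ab}\in[-1,1]$ be the average of $\sqrt D\,v_a$ over her items in $I_b$. Pairing $\xi$ with $\xi^{ab}$ shows that the average of $\xi_{ab}\mathbb E_\xi Y_{ab}$ over $\xi,a,b$ is at most the average total variation distance, hence at most $1/2$. For some $\xi$, then,
$$R_\star\ge\frac\varepsilon{16D}\cdot\frac\tau{16k}\cdot\frac{Dk}2=\frac{\varepsilon\tau}{512}\ge\frac{d\sqrt{k\tau}}{2048}.$$

**Ergodicity.** Replace $P$ by $(1-\eta)P+\eta\mathbf 1\mathbf 1^\top/n$, keeping the same inherent profiles. As $\eta\to0$, the finitely many mean ratings converge. By the chain rule and Pinsker's inequality, the laws of the histories converge in total variation, uniformly over policies. The regrets thus converge uniformly as well. For small enough $\eta>0$, both alternatives persist with halved constants.

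**The bound $cd\sqrt T$.** Take a single user, the same catalog, and the inherent profile $(\varepsilon\xi/\sqrt D,0)$, where now $\xi\in\{\pm1\}^D$ and $\varepsilon=D/(2\sqrt T)\le1/2$. Flipping one sign gives relative entropy at most $2\varepsilon^2T/D^2=1/2$, and hence total variation at most $1/2$. The same pairing shows that the regret in round $t$, averaged over $\xi$, is at least $\varepsilon g(t)/2$. Since $\alpha T\ge1$, we have $g(t)\ge1/3$ for $t\ge T/2$. The total is at least $\varepsilon T/12\ge d\sqrt T/48$. ∎
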